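# Kernel Mean Embeddings Are Minimax under Second-Order Survey Design Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well any algorithm can learn a distribution, or a conditional distribution, from a complex survey whose design is constrained only through its first- and second-order inclusion probabilities. For every bounded, convex, symmetric model and every seminorm loss, we show that the minimax risk is given by one Hilbert-space modulus. It is attained by minimizing a maximum mean discrepancy (MMD) to the Horvitz–Thompson measure. For a population of size $N$, the bounds match up to constants if the sampling fraction is at most $1/\log N$ or the model is mildly smooth, and up to $\sqrt{\log N}$ always. The lower bound holds under a fully known design with exactly the first- and second-order inclusion probabilities of Bernoulli sampling.

It follows that an integral probability metric admits a root-$n$ estimator if and only if a bounded-kernel MMD dominates it. Single-index structure gives no improvement over $p$-dimensional smoothing, and selecting $s$ of $p$ covariates costs $\binom ps$ in place of $s\log p$. Probabilities of half-spaces or ellipsoids in $\mathbb R^d$, $d\ge2$, have minimax rate $n^{-1/(d+1)}$. Conditions on inclusion probabilities of any fixed order do not restore the i.i.d. rates.

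## 1 Introduction

We determine how accurately a super-population law can be learned from a probability sample. The designs we allow are those on which much of survey asymptotics is built. They may have unequal probabilities, strata and clusters, provided that their first- and second-order inclusion probabilities are well behaved (Robinson and Särndal, 1983; Breidt and Opsomer, 2000).

**A motivation from forests.** Zou, Matabuena and Kosorok (2025), hereafter ZMK, adapt the distributional random forest of Ćevid et al. (2022) to such designs, and use it to estimate tolerance regions for diabetes biomarkers. Their theory concerns consistency. They leave open both convergence rates and extensions to neural generative models. Rates matter here because the case for a forest or a network, over a fixed smoother, is that it finds the relevant covariates or directions from the data. Can that advantage be guaranteed across survey designs?

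**What inclusion probabilities provide.** The probabilities $\pi_i$ and $\pi_{ij}$ fix the mean and variance of every weighted total. Summing over coordinates, they also control every weighted total with values in a Hilbert space. This is why ZMK can treat many designs at once through kernel mean embeddings.

**A converse to the Hilbert-space view.** We show that, in the minimax sense, these probabilities provide nothing more. Suppose a random signal $h$ is spread over so many directions that its covariance is no larger than that of the sampling noise. A design can then add an independent copy $h'$ to the sample without changing $\pi_i$ or $\pi_{ij}$. The analyst sees $h+h'$ and cannot tell which term belongs to the population, however strong the two are. If the model contains no large signal of this kind, convex duality produces a kernel whose MMD controls the loss.

**Contributions.**

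- *A general minimax theorem.* Theorem 6 identifies the minimax risk for all bounded, convex, symmetric models and all seminorm losses. The optimal estimator uses the sample only through one design-weighted kernel mean embedding.
- *A characterization of the MMD.* Theorem 10 shows that bounded-kernel MMDs, and the metrics they dominate, are the only integral probability metrics with a parametric rate.
- *Sharp rates.* Theorems 11 and 12 treat conditional laws and probabilities of regions. Their lower bounds apply to all estimators, including forests and networks. Theorem 13 covers inclusion probabilities of higher order.

**Related work.** Rates of i.i.d. type are known under particular designs (Clémençon et al., 2016), and functional limit theorems are known under higher-order conditions (Boistard et al., 2017). Popov (2026) showed that the uniform limit theorems of Han and Wellner (2021) need additional assumptions, and he and Han (2026) supplied sufficient ones. Chen (2026) constructed designs with the $\pi_i$ and $\pi_{ij}$ of simple random sampling under which the sample total is not asymptotically normal. These counterexamples are the closest earlier work. They concern the Horvitz–Thompson estimator and leave open whether other estimators do better. We know of no earlier general minimax theorem for this class of designs.

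Moduli of continuity determine the risk for linear functionals under independent sampling (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Hilbert-space factorization also appears in worst-case estimation of means (Chen et al., 2020) and in local privacy (Edmonds et al., 2020). Minimum-MMD estimators are studied by Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022).

We borrow three ideas. Our duality argument is that of Pietsch's (1967) domination theorem. Concealing a signal by adding a second one is the symmetrization attack on arbitrarily varying channels (Csiszár and Narayan, 1988). Mixing a law with a correction to obtain exact limited independence follows Alon et al. (2003) and O'Donnell and Zhao (2018).

**Outline.** Section 2 gives the set-up, and Section 3 the estimator and general results. Section 4 discusses their use, Section 5 derives rates, and Section 6 concludes. The proofs follow in the Supplementary Material.

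## 2 Set-up and Background

Write $[a]:=\{1,\dots,a\}$ and $P\varphi:=\int\varphi\,dP$. The letter $c$ denotes a positive absolute constant that may change between statements.

### 2.1 Survey Design

The finite population consists of i.i.d. pairs $(W_i,Z_i)$, $i\in[N]$. The record $W_i=(X_i,Y_i)$ has law $P$ on a Polish space $\mathcal W$, and $Z_i$ holds the design variables. A design $\mathbf p(\cdot,Z^N)$ generates inclusion indicators $\xi_i$, which are independent of $W^N$ given $Z^N$. Put $\pi_i:=\mathbb E[\xi_i\mid Z^N]$ and $\pi_{ij}:=\mathbb E[\xi_i\xi_j\mid Z^N]$.

Let $n\in[2,N/2]$ be the nominal sample size and $f:=n/N$ the sampling fraction. An estimator $T$ is any, possibly randomized, function of $\{(i,W_i,\pi_i):\xi_i=1\}$. The Horvitz–Thompson measure is
$$\widehat P:=\frac1N\sum_{i}\frac{\xi_i}{\pi_i}\,\delta_{W_i}.$$

*Assumptions on the sampling design*

- **(V)** *Bounded design effect:* all $\pi_i>0$, and for every $a\in\mathbb R^N$,
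$$\operatorname{Var}\Big(\frac1N\sum_i\frac{\xi_ia_i}{\pi_i}\,\Big|\,Z^N\Big)\le\frac{\Lambda}{nN}\sum_ia_i^2 .$$
- **(B1)** *Bernoulli inclusion probabilities:* $Z_i=W_i$, and for every population, $\pi_i=f$ and $\pi_{ij}=f^2$ for all $i\ne j$.
- **(B2)** *Stable sample size:* for every population, $\sum_i\xi_i\le n/4$ has probability at most $e^{-n/16}$.

Fix $\Lambda\ge1$. Our upper bounds hold over the class $\mathfrak D$ of designs satisfying (V). Our lower bounds use the class $\mathfrak B\subset\mathfrak D$ of designs satisfying (B1)–(B2).

**Remark 1.** For fixed $f$, conditions (D1)–(D4) of ZMK lie between these two classes. Designs in $\mathfrak B$ satisfy them. Conversely, they give $\pi_i\ge\underline\lambda f$ and $|\pi_{ij}-\pi_i\pi_j|\le C_1/n$, and bounding the row sums of the covariance matrix yields (V) with $\Lambda=1/\underline\lambda+C_1/(\underline\lambda f)^2$. The same calculation covers their stratified two-stage designs with bounded clusters.

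For a target $\Psi(P)$ in a metric space $(\mathcal V,d_v)$ and a model $\mathcal P$, define
$$\underline R_n:=\sup_{\mathbf p\in\mathfrak B}\ \inf_T\ \sup_{P\in\mathcal P}\mathbb E\,d_v(T,\Psi(P)),\qquad 
\overline R_n:=\inf_T\ \sup_{\mathbf p\in\mathfrak D}\ \sup_{P\in\mathcal P}\mathbb E\,d_v(T,\Psi(P)).$$
In $\overline R_n$ the supremum also runs over the law of $Z$ given $W$. In $\underline R_n$ the estimator knows the entire design. Clearly $\underline R_n\le\overline R_n$.

### 2.2 Kernel Mean Embeddings

A kernel $K(w,w')=\langle\Phi(w),\Phi(w')\rangle$ is given by a measurable map $\Phi$ into a separable Hilbert space, whose norm we write $|\cdot|$. Its MMD is $d_K(P,Q):=|P\Phi-Q\Phi|$. Apply (V) to each coordinate of $\Phi$, and add the variance of the population mean. This gives
$$\mathbb E\,|\widehat P\Phi-P\Phi|^2\le\Big(\frac\Lambda n+\frac1N\Big)P|\Phi|^2\le\frac{3\Lambda}{2n}\,P|\Phi|^2. \tag{1}$$

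Fix a reference law $P_0$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(P_0)$ from now on.

*Assumptions on the model and loss*

- **(M1)** *Bounded densities:* $\mathcal P=\{P_h:=(1+h)P_0:h\in\mathcal G\}$, where every $h\in\mathcal G$ has $P_0h=0$ and $|h|\le1/4$.
- **(M2)** *Symmetry:* $th\in\mathcal G$ whenever $h\in\mathcal G$ and $|t|\le1$.
- **(M3)** *Seminorm loss:* $d_v(\Psi(P_h),\Psi(P_{h'}))=\|h-h'\|$ for a seminorm $\|\cdot\|$.

We write $\|h\|_K:=|P_0(h\Phi)|$, so that $d_K(P_h,P_{h'})=\|h-h'\|_K$. A kernel is *normalized* if $P_0|\Phi|^2\le1$.

**Remark 2.** Condition (M3) covers all integral probability metrics and all $L^q$ losses for densities. When the covariate law is known, it also covers pointwise, integrated and uniform losses for conditional means, distribution functions and embeddings.

## 3 The Minimum-MMD Estimator and Theoretical Results

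Throughout, a prior is a finitely supported probability measure on $\mathcal G$.

**Definition 3 (Modulus).** A prior $\nu$ is *concealable* if
$$\mathbb E_\nu\langle h,\varphi\rangle^2\le\|\varphi\|_2^2/n\qquad\text{for all }\varphi\in L^2(P_0).$$
The modulus is $\omega_n:=\sup\{\mathbb E_\nu\|h\|:\nu\text{ concealable}\}$. We write $\omega_n^\infty$ for the modulus of the same model in the $L^\infty(P_0)$ norm.

The modulus has a dual description in terms of kernels.

**Lemma 4 (Dual kernel).** *Assume (M2) and $\omega_n<\infty$. There is a normalized kernel $K$ such that*
$$\|h\|\le2\omega_n\max\{1,\sqrt n\,\|h\|_K\}\qquad\text{for all }h\in\mathcal G. \tag{2}$$
*Conversely, if a normalized kernel satisfies (2) with $r$ in place of $2\omega_n$, then $\omega_n\le\sqrt2\,r$.*

**Definition 5 (Minimum-MMD estimator).** Take $K$ from Lemma 4 and a sequence that is $\|\cdot\|_K$-dense in $\mathcal G$. Let $\hat h$ be its first element satisfying
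$$d_K(\widehat P,P_{\hat h})\le\inf_{h\in\mathcal G}d_K(\widehat P,P_h)+n^{-1/2}.$$
The estimator is $\Psi(P_{\hat h})$.

The kernel depends on the model, the loss and $n$. It does not depend on the design or on $\Lambda$.

### 3.1 Minimax Result

**Theorem 6 (Minimax risk).** *Assume (M1)–(M3), and let $\mathcal G$ be convex. For all $2\le n\le N/2$,*
$$\frac{c\,\omega_n}{1+\omega_n^\infty\sqrt{f\log N}}\ \le\ \underline R_n\ \le\ \overline R_n\ \le\ 10\sqrt\Lambda\,\omega_n .$$
*The minimum-MMD estimator attains the upper bound. The lower bound does not require convexity.*

Since $\omega_n^\infty\le1/4$, the bounds match up to constants for every model once $f\log N\le1$, as is typical of national surveys. For larger sampling fractions, note that
$$f\log N=f\log n+f\log(1/f)\le1+\log n. \tag{3}$$
The bounds therefore also match whenever $\omega_n^\infty=O(1/\sqrt{\log n})$. This holds for every Hölder ball on a cube with $P_0$ uniform, where comparison with a histogram shows that $\omega_n^\infty$ decays polynomially.

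For many models a fixed series estimator is already optimal, and convexity is not needed.

**Corollary 7 (Linear estimators).** *Assume (M1)–(M2), with target $h$ and loss $\|\cdot\|_2$. Let $\mathcal G$ lie in the closed span of orthonormal functions $\phi_j$ with $P_0\phi_j=0$. Suppose that $\sum_{j\in I}\pm\langle h,\phi_j\rangle\phi_j\in\mathcal G$ for all $h\in\mathcal G$, all finite $I$ and all signs. Then there is a nonrandom set $J$ such that $\sum_{j\in J}(\widehat P\phi_j)\phi_j$ has risk at most $5\sqrt\Lambda\,\omega_n$ under every design in $\mathfrak D$.*

Bounded Besov bodies and bounded classes of sparse expansions are of this form. With independent data, thresholding can beat all linear estimators on such classes by a power of $n$ (Donoho and Johnstone, 1998). Under second-order design conditions that advantage disappears.

### 3.2 Least Favorable Designs

The lower bound needs designs with prescribed second-order inclusion probabilities. This is a realizability problem of the kind studied by Kuna et al. (2007). We need a spectral criterion that is uniform in $f$. For a symmetric $N\times N$ matrix $M$ with zero diagonal, put
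$$\|M\|_*:=\max\Big\{\max_{i,j}|M_{ij}|,\ \max_i\Big(f\sum_jM_{ij}^2\Big)^{1/2},\ f\|M\|_{\rm op}\Big\}.$$

**Lemma 8 (Prescribed inclusion probabilities).** *If $\|M\|_*\le1/512$, there is a law on $\{0,1\}^N$, depending measurably on $M$, that satisfies (B2) and has $\pi_i=f$ and $\pi_{ij}=f^2(1+M_{ij})$ for $i\ne j$.*

**Proposition 9 (Concealment).** *Assume (M1)–(M3). Let $\nu$ be concealable and put $v:=\operatorname{ess\,sup}_w\mathbb E_\nu h(w)^2$. Then*
$$\underline R_n\ge\frac{c\,\mathbb E_\nu\|h\|}{1+fv\log N}.$$

To obtain this bound, draw $h'\sim\nu$ and select the units independently with probabilities
$$f\Big\{1+\frac{h'(W_i)}{1+h(W_i)}\Big\}.$$
The sampled records then have law $(1+h+h')P_0$, which is symmetric in $h$ and $h'$. Mixing with a design from Lemma 8 cancels the pairwise correlations exactly. Finally, the design replaces the unknown $h$ by a draw from its posterior given the population.

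### 3.3 Metrics with a Parametric Rate

Now let $\mathcal P$ contain all laws on $\mathcal W$. Let $\mathcal F$ be a countable, uniformly bounded class of measurable functions, and take the loss $d_{\mathcal F}(T,P):=\sup_{g\in\mathcal F}|T(g)-Pg|$. Define
$$\gamma(\mathcal F):=\inf\Big\{\sup_wK(w,w)^{1/2}:\ d_{\mathcal F}\le d_K\text{ on finitely supported laws}\Big\}\in[0,\infty].$$
Here $K$ ranges over all positive semidefinite functions on $\mathcal W^2$, measurable or not.

**Theorem 10 (Characterization of the MMD).** *For any sequence $N=N(n)\ge2n$,*
$$c\,\gamma(\mathcal F)\le\liminf_{n\to\infty}\sqrt n\,\underline R_n\le\sup_n\sqrt n\,\overline R_n\le4\sqrt\Lambda\,\gamma(\mathcal F).$$
*In particular, a root-$n$ estimator exists if and only if a bounded-kernel MMD dominates $d_{\mathcal F}$.*

With i.i.d. data, every Vapnik–Chervonenkis (VC) class of sets has the root-$n$ rate. Under second-order conditions, ZMK's choice of metric is essentially the only one that retains it.

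## 4 Practical Considerations

**Kernel choice.** For a given $r$, the normalized kernels satisfying (2) with constant $r$ form a convex set. Any of them gives risk at most $5\sqrt\Lambda\,r$, so an exact optimizer is not needed. We make no general claim about computation.

**Error bars.** The proof of Theorem 6 gives, for every sample,
$$\|\hat h-h\|\le4\omega_n\{1+\sqrt n\,d_K(\widehat P,P_h)\}. \tag{4}$$
By (1) and Markov's inequality, the ball of radius $4\omega_n(1+\sqrt{2\Lambda/\alpha})$ around the estimate has coverage at least $1-\alpha$ under every design in $\mathfrak D$.

**Recovering adaptivity.** A particular design can allow faster rates, as Bernoulli sampling does. A proof of such rates must use more than $\pi_i$ and $\pi_{ij}$, for example the conditions of Popov (2026) or Han (2026).

## 5 Application: Conditional Laws and Tolerance Regions

Let $X$ be uniform on $[0,1]^p$. Let $\mathbf k$ be a continuous, nonconstant kernel on the outcome space with $\mathbf k(y,y)\le1$. The target is the conditional embedding $\mu_P(x):=\mathbb E[\mathbf k(Y,\cdot)\mid X=x]$. The loss is the $L^2$ or $L^\infty$ norm, in $x$, of the MMD error $|T(x)-\mu_P(x)|$. We consider three models:

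- *Lipschitz:* $\mu_P$ is 1-Lipschitz, which is ZMK's smoothness condition.
- *Single-index:* in addition, $\mu_P(x)$ depends only on $u^\top x$ for an unknown $u$.
- *Sparse:* $\mu_P$ is 1-Lipschitz and depends on at most $s$ unknown coordinates.

**Theorem 11 (Conditional laws).** *Both $\underline R_n$ and $\overline R_n$ have the order $r_n$ given below. In the sparse case we assume $r_n^2f\log N\le1$. The constants depend only on $\mathbf k$, $\Lambda$ and $p$, with $s$ replacing $p$ in the sparse case.*

| Model | Loss | Rate $r_n$ | I.i.d. rate |
|---|---|---|---|
| Lipschitz | $L^2$ | $n^{-1/(p+2)}$ | $n^{-1/(p+2)}$ |
| Lipschitz | $L^\infty$ | $n^{-1/(2p+2)}$ | $(\log n/n)^{1/(p+2)}$ |
| Single-index | $L^2$ | $n^{-1/(p+2)}$ | $n^{-1/3}$ |
| Sparse | $L^2$ | $\min\{1,(\binom ps/n)^{1/(s+2)}\}$ | $n^{-1/(s+2)}+\sqrt{s\log(p/s)/n}$ |

The last column quotes known rates for scalar regression (Stone, 1982; Gaïffas and Lecué, 2007; Yang and Tokdar, 2015). Thus no method can profit from a single-index structure. When $f\log N\le1$, uniformly consistent estimation in the sparse model requires $n/p^s\to\infty$.

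The lower bounds use binary outcomes, and they do not require the design to see those outcomes exactly. Suppose the frame holds a binary $Y'$, and $Y$ is $Y'$ flipped with probability $\eta<1/2$. The data are then a randomized function of data on $(X,Y')$, and the bounds are only multiplied by $1-2\eta$.

Checking the content of data-dependent tolerance regions, such as ZMK's ellipses, leads to uniform estimation of probabilities of regions.

**Theorem 12 (Regions).** *Let $\mathcal P$ contain all laws on $[-1/2,1/2]^d$ with density between $3/4$ and $5/4$. Let $\mathcal C$ be a class of convex sets that contains all half-spaces or all ellipsoids. For the loss $\sup_{C\in\mathcal C}|T(C)-P(C)|$, both $\underline R_n$ and $\overline R_n$ have order*
$$n^{-1/2}\log n\quad(d=1),\qquad n^{-1/(d+1)}\quad(d\ge2),$$
*with constants depending only on $d$ and $\Lambda$.*

Even a univariate distribution function therefore has no root-$n$ estimator. The logarithm is the one in the Rademacher–Menshov inequality, and no estimator removes it.

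The theorem also bears on the multiplier maximal inequality in ZMK's supplement. For $f=1/2$ and a design in $\mathfrak B$, the multipliers $2\xi_i$ are bounded, uncorrelated and have mean one. By Theorem 12 with $T=\widehat P$, their process over half-spaces can have expected supremum of order at least $N^{-1/(d+1)}$. An $N^{-1/2}$ bound over VC classes therefore cannot follow from marginal tails and covariances alone, although it may hold for their particular bootstrap.

Finally, let $\underline R_n^{(k)}$ be $\underline R_n$ with $\mathfrak B$ replaced by the designs under which, for every population, any $k$ indicators are independent Bernoulli($f$) variables.

**Theorem 13 (Higher orders).** *Fix $f\in(0,1/2]$ and $k\ge2$, and use the $L^2$ loss. In the single-index model, $\underline R_n^{(k)}\gtrsim n^{-k/(2k+p)}$. In the sparse model, $\underline R_n^{(k)}\gtrsim1$ whenever $\binom ps\ge n^k$. The constants are as in Theorem 11, with additional dependence on $f$ and $k$.*

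The first rate is slower than $n^{-1/3}$ as soon as $p>k$.

## 6 Discussion

Under second-order design conditions, the minimax risk is the size of the largest signal that a design can imitate. By duality, it is also the accuracy of the best kernel mean embedding.

The least favorable designs are informative and constructed for the purpose. They show what the usual assumptions imply, and do not show that a given survey behaves badly.

Three questions remain. We do not know whether the factor $1+\omega_n^\infty\sqrt{f\log N}$ is ever needed. Models without symmetry, such as those defined by shape constraints, may require a kernel that varies with $P$. The exponents in Theorem 13 are not claimed to be sharp, and the exact rates for $k>2$ are open.

# Supplementary Material

## S1 Survey Design

For a law on $\{0,1\}^N$ with all $\pi_i=f$, define its *pair matrix* to have entries $\pi_{ij}/f^2-1$ off the diagonal and zeros on it. The pair matrix is affine in the law.

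If $G$ is positive semidefinite and $G^\circ$ is its off-diagonal part, then
$$\|G^\circ\|_*\le\max\{\max_iG_{ii},\ f\|G\|_{\rm op}\}. \tag{S1}$$
Indeed, $|G_{ij}|\le\max_lG_{ll}$ and $\sum_jG_{ij}^2\le G_{ii}\|G\|_{\rm op}$. Moreover, $G^\circ$ is a difference of two positive semidefinite matrices of norm at most $\|G\|_{\rm op}$.

**Proof of Lemma 8.**

*Step 1: an approximate solution.* Let $\delta:=1/32$, and let $A$ be symmetric with zero diagonal and $\|A\|_*\le\delta$. Fix $I\subset[N]$ and let $J:=[N]\setminus I$. Draw $\xi_i$, $i\in I$, independently from Bernoulli($f$). For $j\in J$ put
$$u_j:=\sum_{i\in I}A_{ij}(\xi_i-f),\qquad t_j:=\sin u_j-\mathbb E\sin u_j .$$
Given these, draw $\xi_j$, $j\in J$, independently with probabilities $f(1+t_j/2)\in[0,1]$. Every unit has inclusion probability $f$, and $\mathbb Eu_j^2\le\delta^2$.

Let $D_{ij}$ be the change in $\sin u_j$ when $\xi_i$ is switched from 0 to 1. The pair matrix of this law has entries

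- $0$ within $I$;
- $\frac{1-f}2\,\mathbb ED_{ij}$ for $i\in I$ and $j\in J$;
- $\frac14G_{jj'}$ for distinct $j,j'\in J$, where $G_{jj'}:=\mathbb Et_jt_{j'}$.

By Taylor's theorem, $D_{ij}=A_{ij}\cos u_j+R_{ij}$ with $|R_{ij}|\le A_{ij}^2/2$. The absolute row and column sums of $R$ are at most $\delta^2/(2f)$, so $\|R\|_{\rm op}\le\delta^2/(2f)$. Hence $\|D\|_{\rm op}\le2\delta/f$.

Regard an $I\times J$ block as a symmetric $N\times N$ matrix, which preserves its operator norm. The bounds above, together with $|A_{ij}|\le\delta$, give $\|\mathbb ER\|_*\le\delta^2/2$. Since $0\le1-\mathbb E\cos u_j\le\delta^2/2$, the block $A_{ij}(1-\mathbb E\cos u_j)$ has $\|\cdot\|_*$-norm at most $\delta^3/2$.

Next, $G_{jj}\le\delta^2$, and the Efron–Stein inequality gives
$$a^\top Ga=\operatorname{Var}\Big(\sum_ja_j\sin u_j\Big)\le f\,\mathbb E|Da|^2\le\frac{4\delta^2}f|a|^2 .$$
Thus $\|G^\circ/4\|_*\le\delta^2$ by (S1).

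Now choose $I$ uniformly at random, and let $F(A)$ be the resulting pair matrix. Each pair is separated by $I$ with probability $1/2$. With $\beta:=(1-f)/4\ge1/8$, we obtain
$$\|F(A)-\beta A\|_*\le2\delta^2\le\beta\delta/2. \tag{S2}$$
The number of sampled units in $I$ is Binomial($N,f/2$), so Chernoff's bound gives (B2).

*Step 2: an exact solution.* Since $\|M\|_*\le1/512\le\beta\delta/2$, we may set
$$A_1:=2M/\beta,\qquad A_{l+1}:=2\{A_l-F(A_l)/\beta\}.$$
By (S2) and induction, $\|A_l\|_*\le\delta$ for all $l$. Mix the corresponding laws with weights $2^{-l}$, $l\ge1$. The mixture satisfies (B2), is measurable in $M$, and has pair matrix
$$\sum_l2^{-l}F(A_l)=\beta\sum_l\big(2^{-l}A_l-2^{-l-1}A_{l+1}\big)=M.\qquad\blacksquare$$

## S2 Embedding of Measures

**Proof of Lemma 4.** Let $\mathcal A$ be the set of positive operators on $L^2(P_0)$ with trace at most one. Fix a finite set $\mathcal G_0\subset\mathcal G$, and let $\mathcal A_0\subset\mathcal A$ contain the operators supported on its span. For a prior $\nu$ on $\mathcal G_0$, put
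$$\lambda:=n\sup_{\|\varphi\|_2\le1}\mathbb E_\nu\langle h,\varphi\rangle^2=n\max_{A\in\mathcal A_0}\mathbb E_\nu\langle h,Ah\rangle .$$
The prior $(\nu+\lambda\delta_0)/(1+\lambda)$ is concealable, so $\mathbb E_\nu\|h\|\le\omega_n(1+\lambda)$. Therefore
$$\max_\nu\min_{A\in\mathcal A_0}\mathbb E_\nu\big[\|h\|-n\omega_n\langle h,Ah\rangle\big]\le\omega_n .$$
By the finite-dimensional minimax theorem, some $A\in\mathcal A$ satisfies
$$\|h\|\le\omega_n\{1+n\langle h,Ah\rangle\} \tag{S3}$$
for all $h\in\mathcal G_0$. In the weak operator topology, $\mathcal A$ is compact and each constraint (S3) is closed. Hence one $A$ satisfies (S3) for all $h\in\mathcal G$.

Write $A=\sum_j\lambda_je_j\otimes e_j$ and $\Phi:=(\sqrt{\lambda_j}\,e_j)_j$. Set $\Phi$ to zero on the null set where it is not square summable. The resulting kernel is normalized, and $\|h\|_K^2=\langle h,Ah\rangle$. Applying (S3) to $h/t(h)$, where $t(h):=\max\{1,\sqrt n\|h\|_K\}$, proves (2).

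For any normalized kernel and any concealable $\nu$, summing over the coordinates of $\Phi$ gives $n\,\mathbb E_\nu\|h\|_K^2\le1$. Thus
$$\mathbb E_\nu\,t(h)\le\sqrt2, \tag{S4}$$
which proves the converse. The bound $|h|\le1/4$ was not used. $\blacksquare$

## S3 Least Favorable Designs

Let $\nu$ be a prior invariant under $h\mapsto-h$, and let $Z_i=W_i$. For $h,h'$ in its support, put
$$b_i:=\frac{h'(W_i)}{1+h(W_i)}\in[-1/3,1/3].$$
Let $\mathbf q_{h,h'}$ select the units independently with probabilities $f(1+b_i)$, and let $\mathbf q_h$ be its average over $h'\sim\nu$. Then $\mathbf q_h$ has $\pi_i=f$ and pair matrix $\Gamma^\circ$, where $\Gamma_{ij}:=\mathbb E_{h'}[b_ib_j]$. It satisfies (B2), because all selection probabilities exceed $f/2$.

**Lemma S1.** *Let $\tau\in(0,1]$. For each $h$ in the support of $\nu$, let $\mathbf p_h$ be a design with $\pi_i=f$. Suppose that $\mathbf p_h\ge\frac\tau2\mathbf q_h$, as measures, on a set $E_h$ of populations with $P_h^N(E_h)\ge3/4$. Let*
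$$\mathbf p(\cdot,W^N):=\sum_h\nu(h\mid W^N)\,\mathbf p_h(\cdot,W^N),$$
*where $\nu(\cdot\mid W^N)$ is the posterior given the whole population. Under $\mathbf p$, every estimator has Bayes risk at least $\tau\,\mathbb E_\nu\|h\|/48$.*

**Proof.** Write $\ell(h):=d_v(T,\Psi(P_h))$.

*Step 1: the design is told $h$.* Let $\Pr_{h,h'}$ denote the law under $W_i\sim P_h$ and $\mathbf q_{h,h'}$, with every weight reported as $1/f$. The units are independent, and
$$\Pr\nolimits_{h,h'}(\xi_i=1,\,W_i\in dw)=f(1+h+h')(w)\,P_0(dw),\qquad \Pr\nolimits_{h,h'}(\xi_i=0)=1-f .$$
So the data have the same law under $\Pr_{h,h'}$ and $\Pr_{h',h}$. Put $\Delta:=\|h-h'\|$. At least one of $\ell(h)$ and $\ell(h')$ is at least $\Delta/2$. Hence
$$\Pr\nolimits_{h,h'}\{\ell(h)\ge\Delta/2,\ E_h\}+\Pr\nolimits_{h',h}\{\ell(h')\ge\Delta/2,\ E_{h'}\}\ge1-\tfrac14-\tfrac14 .$$
Multiply by $\Delta/2$ and average over independent $h,h'\sim\nu$. This gives $\mathbb E[\ell(h)1_{E_h}]\ge\mathbb E\Delta/8$ under $\mathbf q_h$. Symmetry of $\nu$ and the inequality $\|h-h'\|+\|h+h'\|\ge2\|h\|$ give $\mathbb E\Delta\ge\mathbb E_\nu\|h\|$. Thus, when $h\sim\nu$, $W_i\sim P_h$ and $\xi\sim\mathbf p_h$,
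$$\mathbb E\,\ell(h)\ge\tau\,\mathbb E_\nu\|h\|/16. \tag{S5}$$

*Step 2: the design is not told $h$.* Draw $h\sim\nu$ and $W^N\sim P_h^N$. Given $W^N$, take two further independent posterior draws $\tilde h$ and $h^*$, and sample with $\mathbf p_{\tilde h}$. Then $r:=\mathbb E\ell(h)$ is the Bayes risk under $\mathbf p$.

The triple $(\tilde h,W^N,\xi)$ has the law considered in (S5). Given $W^N$, the variables $h$ and $h^*$ are i.i.d. and independent of $T$, so $\mathbb E\ell(h^*)=r$. Therefore
$$\frac{\tau\,\mathbb E_\nu\|h\|}{16}\le\mathbb E\ell(\tilde h)\le r+\mathbb E\|h-\tilde h\|=r+\mathbb E\|h-h^*\|\le3r.\qquad\blacksquare$$

**Proof of Proposition 9.** Attaching a random sign makes $\nu$ symmetric and changes none of the quantities involved. Put $L:=1+fv\log N$, fix $h$, and let $W_i\sim P_h$.

Let $U(w):=(\sqrt{\nu(h')}\,h'(w))_{h'}$ and $U_i:=U(W_i)/(1+h(W_i))$. Then $\Gamma$ is the Gram matrix of the $U_i$, and $|U_i|^2\le2v$ almost surely. The matrix $P_0(UU^\top)$ has the same nonzero eigenvalues as the operator $\mathbb E_\nu[h'\otimes h']$. Concealability therefore gives $\|\mathbb EU_iU_i^\top\|_{\rm op}\le4/(3n)$.

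We bound
$$e:=\mathbb E\|\Gamma\|_{\rm op}=\mathbb E\Big\|\sum_iU_iU_i^\top\Big\|_{\rm op}$$
by the argument of Rudelson (1999). For symmetric matrices $B_i$ of order at most $N$ and independent random signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|_{\rm op}\le\Big\{2\log(2N)\,\Big\|\sum_iB_i^2\Big\|_{\rm op}\Big\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Symmetrize, and apply this conditionally to $B_i=U_iU_i^\top$ on the span of the $U_i$. We obtain
$$e\le\frac4{3f}+4\sqrt{ve\log(2N)}\le\frac4{3f}+\frac e2+8v\log(2N),$$
so $fe\le32L$. By Markov's inequality, $E_h:=\{f\|\Gamma\|_{\rm op}\le128L\}$ has probability at least $3/4$.

On $E_h$, (S1) gives $\|\Gamma^\circ\|_*\le128L$. With $\tau:=2^{-16}/L$, Lemma 8 supplies a law $\mathbf r_h$ with pair matrix $-\tau\Gamma^\circ$. Define
$$\mathbf p_h:=\frac{\tau\,\mathbf q_h+\mathbf r_h}{1+\tau}\quad\text{on }E_h,$$
and let $\mathbf p_h$ be Bernoulli sampling elsewhere. For every population, $\mathbf p_h$ has $\pi_i=f$, has zero pair matrix and satisfies (B2). The mixture $\mathbf p$ of Lemma S1 inherits these properties, so it lies in $\mathfrak B$. That lemma completes the proof. $\blacksquare$

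## S4 Minimax Risk

**Proof of Theorem 6.**

*Upper bound.* We may assume $\omega_n<\infty$. By Definition 5 and the triangle inequality,
$$\|\hat h-h\|_K\le2d_K(\widehat P,P_h)+n^{-1/2}.$$
Convexity and (M2) give $(\hat h-h)/2\in\mathcal G$, and applying (2) to this function yields (4). Since $P_h\le\frac54P_0$, inequality (1) gives $n\,\mathbb Ed_K^2(\widehat P,P_h)\le2\Lambda$. The risk is therefore at most $4\omega_n(1+\sqrt{2\Lambda})\le10\sqrt\Lambda\,\omega_n$.

*Lower bound.* Let $\nu$ be concealable. Apply Lemma 4 to the $L^\infty(P_0)$ norm, and let $t(h)$ be as in its proof. By (S4), $\bar t:=\mathbb E_\nu t(h)\in[1,\sqrt2]$. Put $\lambda:=1+\omega_n^\infty\sqrt{f\log N}$, and let $\nu'$ place mass $\nu(h)t(h)/\bar t$ at $h/\{\lambda t(h)\}$.

Since $t(h)$, $\bar t$ and $\lambda$ are at least one, $\nu'$ is concealable. It satisfies $\mathbb E_{\nu'}\|h\|=\mathbb E_\nu\|h\|/(\lambda\bar t)$. By (2), the functions in its support are essentially bounded by $2\omega_n^\infty/\lambda$. Hence $fv\log N\le4$ for $\nu'$. Apply Proposition 9 and take the supremum over $\nu$. $\blacksquare$

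**Proof of Corollary 7.** Let $A$ be the operator in the proof of Lemma 4, and put $a_j:=\langle\phi_j,A\phi_j\rangle$. Then $\sum_ja_j\le1$, so $J:=\{j:8n\omega_n^2a_j>1\}$ has at most $8n\omega_n^2$ elements.

Let $h=\sum_j\theta_j\phi_j\in\mathcal G$, and let $I$ be finite and disjoint from $J$. Square (2), apply it to $\sum_{j\in I}\pm\theta_j\phi_j$, and average over the signs:
$$\sum_{j\in I}\theta_j^2\le4\omega_n^2\Big(1+n\sum_{j\in I}a_j\theta_j^2\Big)\le4\omega_n^2+\frac12\sum_{j\in I}\theta_j^2 .$$
The squared bias is thus at most $8\omega_n^2$. By (1), the variance is at most $2\Lambda|J|/n\le16\Lambda\omega_n^2$. The mean squared error is at most $24\Lambda\omega_n^2$. $\blacksquare$

## S5 Characterization of the MMD

**Proof of Theorem 10.**

*Upper bound.* Let $K$ be admissible in the definition of $\gamma(\mathcal F)$, with feature map $\Phi$ and $|\Phi|\le\gamma$. Fix $w_0$, put
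$$T:=\widehat P+\{1-\widehat P(\mathcal W)\}\delta_{w_0},$$
and let $P_N$ be the empirical law of the population. The measure $T-P_N$ has finite support and total mass zero, so it is a multiple of a difference of two finitely supported laws. Hence
$$d_{\mathcal F}(T,P_N)\le\big|(\widehat P-P_N)(\Phi-\Phi(w_0))\big| .$$
Given the population, (V) bounds the mean of the right side by $2\gamma\sqrt{\Lambda/n}$.

Symmetrization with an independent copy $W'$ gives
$$\mathbb E\,d_{\mathcal F}(P_N,P)\le\mathbb E\sup_{g\in\mathcal F}\Big|\frac1N\sum_i\epsilon_i\{g(W_i)-g(W_i')\}\Big|\le\frac{2\gamma}{\sqrt N}.$$
The last step uses domination conditionally on $(W,W')$. The kernel enters only through finitely many fixed points at a time, so its measurability is not needed. Adding the two bounds proves the upper bound.

*Lower bound.* Suppose $\rho:=\liminf\sqrt n\,\underline R_n<\infty$. Fix a finite set $F\subset\mathcal W$. Let $\mathcal K_F$ be the closed convex set of positive semidefinite matrices on $F$ whose MMD dominates $d_{\mathcal F}$ for laws on $F$.

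Take $P_0$ with support $F$. Equip the space $\{h\in\mathbb R^F:P_0h=0\}$ with the seminorm $\|h\|:=\sup_{g\in\mathcal F}|P_0(gh)|$, and let $\omega$ be its modulus for $n=1$. Consider any prior that is concealable for $n=1$. After division by $\sqrt n$, it is concealable for $n$ and satisfies (M1) when $n$ is large. It also has $fv\log N=O(N^{-1}\log N)\to0$. Proposition 9 therefore gives $\omega\le\rho/c$.

Apply Lemma 4 to large multiples of $h$. It yields a normalized kernel with $\|h\|\le2\omega\|h\|_K$ for all $h$. After rescaling, we have $K\in\mathcal K_F$ with
$$\sum_wP_0(w)K(w,w)\le\kappa:=4\rho^2/c^2 .$$
If $P_0$ does not have full support in $F$, averaging it with the uniform law gives the same conclusion with $2\kappa$. Sion's minimax theorem, applied to $\mathcal K_F$ and the compact simplex of laws on $F$, gives
$$\inf_{K\in\mathcal K_F}\max_{w\in F}K(w,w)\le2\kappa .$$
The infimum is attained by compactness.

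Within $[-2\kappa,2\kappa]^{\mathcal W\times\mathcal W}$, the closed sets $\{K:K|_{F\times F}\in\mathcal K_F\}$ therefore have the finite intersection property. By Tychonoff's theorem they share a point. Hence $\gamma(\mathcal F)\le\sqrt{2\kappa}$. $\blacksquare$

## S6 Convergence Rates

**Proof of Theorem 11.**

*Upper bounds.* Divide $[0,1]^p$ into $q^p$ equal cubes. On each cube $Q$, estimate $\mu_P$ by $q^p\widehat P[\mathbf k(Y,\cdot)1_Q(X)]$. The bias is at most $\sqrt p/q$. By (1), the variance on each cube is at most $2\Lambda q^p/n$. Bounding a maximum of squares by their sum, the $L^2$ and $L^\infty$ risks are at most
$$\frac{\sqrt p}q+\sqrt{\frac{2\Lambda q^p}n}\qquad\text{and}\qquad\frac{\sqrt p}q+\sqrt{\frac{2\Lambda q^{2p}}n},$$
respectively.

In the sparse case, let $V$ be the span of all such histograms in $s$ coordinates. It has dimension at most $\binom psq^s$. For an orthonormal basis $(\phi_l)$ of $V$, use $\sum_l\phi_l(x)\widehat P[\phi_l(X)\mathbf k(Y,\cdot)]$. Its mean is the projection of $\mu_P$, so its risk is at most $\sqrt s/q+\sqrt{2\Lambda\dim V/n}$. If $\binom ps>n$, use zero instead.

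In every case, $q:=\lceil1/r_n\rceil$ gives the stated rate.

*Lower bounds.* Choose outcomes $y_+,y_-$ with distinct features. Under $P_0$, let $Y$ be uniform on these two points and independent of $X$. Put $h(x,y_\pm):=\pm g(x)$. Then
$$\mu_{P_h}(x)-\mu_{P_0}(x)=g(x)\,\{\mathbf k(y_+,\cdot)-\mathbf k(y_-,\cdot)\}/2 ,$$
and the vector multiplying $g(x)$ has norm in $(0,1]$.

Let $g_1,\dots,g_m$ be orthogonal with common $L^2$ norm $a$. By Bessel's inequality, the uniform prior on the $\pm g_j$ is concealable if $na^2\le m$. With $q=\lceil1/r_n\rceil$, we use the following families. All their members are 1-Lipschitz and bounded by $1/(4q)$.

- *Single-index, and hence Lipschitz, in $L^2$.* Take $\cos(2\pi\kappa^\top x)/(2\pi\sqrt p\,q)$ for $\kappa\in[q]^p$. Here $m=q^p$ and $a^2\le q^{-2}$.
- *Sparse.* Take $\cos(2\pi\kappa^\top x)/(2\pi\sqrt s\,q)$, where $\kappa$ has $s$ entries in $[q]$ and the rest zero. Here $m=\binom psq^s$ and $a^2\le q^{-2}$.
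- *Lipschitz in $L^\infty$.* Take $\frac12\big(\frac1{2q}-|x-x_j|\big)_+$, with $x_j$ the centers of the cubes. Here $m=q^p$ and $a^2\le q^{-p-2}$.

In each case $na^2\le m$, and every function has size of order $1/q$ in the relevant norm. Also $v\le r_n^2$, so $fv\log N$ is bounded, by (3) or by the assumption in the sparse case. Proposition 9 completes the proof. $\blacksquare$

**Proof of Theorem 12.** Let $P_0$ be uniform. The model is convex and satisfies (M1)–(M3), with $\|h\|=\sup_{C\in\mathcal C}|\langle h,1_C\rangle|$.

*Upper bound.* Let $\Pi_j$ average over the dyadic cubes of side $2^{-j}$. The boundary of a convex set meets $O(2^{j(d-1)})$ of them. Uniformly in $C$, this gives
$$\|1_C-\Pi_J1_C\|_1\lesssim2^{-J},\qquad\|(\Pi_j-\Pi_{j-1})1_C\|_2\lesssim2^{-j/2}.$$
Since $\Pi_0h=0$ and $|h|\le1/4$, it follows that $\|h\|\lesssim2^{-J}+\sum_{j=1}^J2^{-j/2}\|\Pi_jh\|_2$. A concealable prior has $\mathbb E_\nu\|\Pi_jh\|_2^2\le2^{jd}/n$. Hence
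$$\omega_n\lesssim2^{-J}+n^{-1/2}\sum_{j=1}^J2^{j(d-1)/2}.$$
Take $2^J\asymp n^{1/(d+1)}$ and apply Theorem 6.

*Lower bounds.* An open half-space is an increasing union of balls, so it suffices to treat half-spaces. The priors below have a compact parameter set and depend continuously on the parameter in $L^\infty$. Rounding to a fine net makes them finitely supported, with arbitrarily small changes in all the bounds.

Let $d\ge2$. Choose a nonzero $\psi$ with $|\psi|\le1/8$ that is the $d$th derivative of a smooth function supported in $[-1,1]$. Its Fourier transform satisfies $|\hat\psi(\rho)|^2\lesssim|\rho|^{d-1}$. Let $u$ be uniform on the unit sphere, and let $t$ be independent and uniform on $[-1/4,1/4]$. For $\varepsilon\le1/8$, put
$$g(w):=\psi\big((u^\top w-t)/\varepsilon\big),\qquad h:=g-P_0g .$$
Extend $\varphi\in L^2(P_0)$ by zero. Plancherel's theorem in $t$, followed by polar coordinates, gives
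$$\mathbb E\langle g,\varphi\rangle^2\lesssim\mathbb E_u\int\varepsilon^2|\hat\psi(\varepsilon\rho)|^2|\hat\varphi(\rho u)|^2\,d\rho\lesssim\varepsilon^{d+1}\|\varphi\|_2^2 .$$
The same bound holds for $h$, because $\langle h,\varphi\rangle=\langle g,\varphi-P_0\varphi\rangle$. Taking $\varphi=1$ gives $\mathbb E(P_0g)^2\lesssim\varepsilon^{d+1}$. Since $g(w)\ne0$ with probability $O(\varepsilon)$, we also have $v\lesssim\varepsilon$.

The function $\psi$ exceeds a positive constant on some interval. The corresponding slab lies within $\{|u^\top w|\le3/8\}$, so it meets the inscribed ball of the cube in volume at least a constant times $\varepsilon$. A slab is a difference of two half-spaces. Thus
$$\mathbb E\|h\|\ge c_d\,\varepsilon-O(\varepsilon^{(d+1)/2}).$$
Take $\varepsilon$ to be a small multiple of $n^{-1/(d+1)}$, and apply Proposition 9 and (3).

For $d=1$, let $t$ be uniform on $[0,1]$ and put
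$$h(w):=\frac1{4\sqrt n}\sum_{1\le j\le\sqrt n}\sin\big(2\pi j(w-t)\big).$$
Then $|h|\le1/4$ and $v\le n^{-1/2}$. Parseval's identity gives $\mathbb E\langle h,\varphi\rangle^2\le\|\varphi\|_2^2/(16n)$. The integral of $h$ over the arc $[t,t+1/2]$, taken modulo one, is
$$\frac1{4\pi\sqrt n}\sum_{j\le\sqrt n,\ j\text{ odd}}\frac1j\ \gtrsim\ \frac{\log n}{\sqrt n}.$$
This arc or its complement is an interval, and $P_0h=0$. So $\|h\|\gtrsim n^{-1/2}\log n$, and Proposition 9 applies again. $\blacksquare$

**Proof of Theorem 13.** Use the cosine priors from the proof of Theorem 11. Take $q=\lceil n^{k/(2k+p)}\rceil$ in the single-index case and $q=1$ in the sparse case. In both, $(na^2)^k\le m$.

Let $\mathbb E_0$ denote expectation under Bernoulli sampling. The functions
$$\chi_I:=\prod_{i\in I}\frac{\xi_i-f}{\sqrt{f(1-f)}},\qquad I\subset[N],$$
are orthonormal under $\mathbb E_0$. Fix $h$, and put $B^2:=\sum_{1\le|I|\le k}(\mathbb E_{\mathbf q_h}\chi_I)^2$. We have
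$$\mathbb E_{\mathbf q_h}\chi_I=\Big(\frac f{1-f}\Big)^{|I|/2}\mathbb E_{h'}\prod_{i\in I}b_i .$$
Averaging the squares over $W^N\sim P_h^N$ gives
$$\mathbb EB^2=\sum_{j=1}^k\binom Nj\Big(\frac f{1-f}\Big)^j\,\mathbb E\,\zeta^j,\qquad\zeta:=P_0\Big[\frac{h'h''}{1+h}\Big],$$
where $h',h''\sim\nu$ are independent.

Symmetry gives $\mathbb E\zeta=0$. The Cauchy–Schwarz and Bessel inequalities give $|\zeta|\le\frac43a^2$ and $\mathbb E\zeta^2\le(\frac43a^2)^2/m$. Therefore
$$\mathbb EB^2\le\sum_{j=2}^k\frac{(8na^2/3)^j}{j!\,m}\le e^{8/3}<16 .$$
So $E_h:=\{B\le8\}$ has probability at least $3/4$.

By hypercontractivity (O'Donnell, 2014, Chapter 10), there is $C=C(k,f)\ge1$ such that $(\mathbb E_0\varphi^2)^{1/2}\le C\,\mathbb E_0|\varphi|$ for all polynomials $\varphi(\xi)$ of degree at most $k$. On $E_h$, these polynomials therefore satisfy
$$|\mathbb E_{\mathbf q_h}\varphi-\mathbb E_0\varphi|\le8C\,\mathbb E_0|\varphi| .$$
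The Hahn–Banach theorem gives a function $F$ with $|F|\le8C$ and $\mathbb E_0[F\varphi]=\mathbb E_{\mathbf q_h}\varphi-\mathbb E_0\varphi$ for all such $\varphi$. Choosing the $F$ of least $L^2$ norm makes it measurable in the population.

Put $\tau:=1/(8C)$. Since $\mathbb E_0F=0$, the function $1-\tau F$ is the density of a law $\mathbf r_h$ with respect to Bernoulli sampling. The mixture $(\tau\mathbf q_h+\mathbf r_h)/(1+\tau)$ agrees with Bernoulli sampling on all polynomials of degree at most $k$. Let $\mathbf p_h$ be this mixture on $E_h$ and Bernoulli sampling elsewhere.

The design of Lemma S1 is then $k$-wise independent for every population. That lemma gives $\underline R_n^{(k)}\gtrsim1/q$. $\blacksquare$
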